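# Output Regulation from Sporadic Samples with Unknown Quasi-Periodic Exosystems: Exact Sampling Conditions for Stabilized Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks which sampling processes allow a continuous-time error to be driven to zero when no model of the exosystem is available. The plant is unknown and may be nonlinear and non-minimum phase. We assume that it is exponentially input-to-state stable, possibly after pre-stabilization, that its bounded motions under quasi-periodic inputs have quasi-periodic errors, and that its error-zeroing input is unique and has a Lipschitz profile. We construct one regulator that uses no bound on the number or size of the frequencies. For closed shift-invariant families of sampling sequences, and for stationary ergodic samplers, it solves the problem for this class of plants whenever any causal controller does. The exact condition is that no nonzero signal of the class considered vanishes at all sampling instants. Independent sampling intervals with a non-lattice law satisfy it for all frequencies at once. When the basic frequencies are known and bounded responses are unique, a finite-dimensional hybrid regulator suffices, and the exact condition is density of the sampled phases. Measurements are noise-free, and no convergence rate is claimed.

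## I. Introduction

An output regulator must cancel the effect of references and disturbances on an error signal while keeping the closed loop bounded. The classical solution places a model of the exosystem in the controller [2]. Basu, Ferrante and Yoon [1] adapted it to errors measured sporadically, with intersample times in an interval $[T_1,T_2]$. For a known linear plant and a known linear exosystem, they gave sufficient matrix inequalities for the error to converge, also between samples. Periodic and random sampling are treated in [3] and [4], and known frequencies above the Nyquist frequency in [5].

In these designs, the exosystem model is what accounts for the error between samples. Adaptive internal models dispense with known frequencies, but the designs in [6], [7] use a continuously measured error and a minimum-phase plant. See [8] for recent work on linear plants. Nonlinear plants add a further difficulty, because their steady-state input may contain infinitely many harmonics. Repetitive control handles this with an infinite-dimensional model of known period [9], [10]. Under unstructured uncertainty, there are problems that no smooth finite-dimensional regulator solves exactly [11].

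We ask whether slow, irregular samples can take the place of the exosystem model. They can, and it is their irregularity that removes the limit on the frequencies.

### A. Contribution

We keep the sampling model and the hybrid stabilizer of [1], and replace its internal model. Under the stability, entrainment and uniqueness conditions of Assumptions 1–3, we prove the following.

- A single regulator achieves asymptotic regulation without knowing the plant, the frequencies or their number, provided that the sampling sequence is *persistently revealing* (Theorem 1).
- For closed shift-invariant families of sequences, and for stationary ergodic samplers, this gives a necessary and sufficient condition for solvability (Theorem 2).
- For linear plants and exosystems, every sequence allowed in [1] suffices for all frequencies below $\pi/T_2$. Independent, identically distributed intervals suffice for all frequencies, and for nonlinear plants, exactly when their law is non-lattice (Proposition 3).

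For known basic frequencies and plants with unique bounded responses, we characterize the individual sequences that allow regulation (Theorem 3). The regulator then consists of the phase variables and one scalar state, and the error-zeroing input need not be unique. This characterization fails for unknown frequencies (Proposition 4).

Several ideas are borrowed. The use of random sampling against aliasing goes back to [12], and was applied to almost periodic functions in [13]. Searching through controllers until the data stop rejecting them is the principle of [14]–[16]. Our count of failed trials is the halving argument of online learning [17]. That argument only makes large errors rare. The main new step turns rare errors into convergence: candidate inputs are ranked by their mean distance from the regulator's own past input, and recurrence forces even the unsuccessful trials to approach the correct input.

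Section II describes the setting and Section III the regulator. Section IV contains the main results and an example. Section V treats known frequencies, and Section VI concludes.

### B. Notation

The torus $\mathbb T^\ell=(\mathbb R/2\pi\mathbb Z)^\ell$ carries the maximum metric. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the supremum norm. The density of $E\subset[0,\infty)$ is the limit of $\operatorname{meas}(E\cap[0,T])/T$, and its upper density is the upper limit. Signals with jumps are right-continuous. A *controller* is any deterministic causal law that produces the input from the samples.

### C. Preliminaries on quasi-periodic signals

For $\omega\in\mathbb R^\ell$, let $H_\omega$ be the closure of $\{\omega t:t\in\mathbb R\}$ in $\mathbb T^\ell$. It is a compact connected group. A signal is *quasi-periodic* if it equals $c(\omega t)$ for a continuous *profile* $c$ on $\mathbb T^\ell$. We use three classical facts [18], [19].

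1. A quasi-periodic signal is identically zero if it tends to zero, or if all its Fourier–Bohr coefficients vanish.
2. A bounded primitive of $c(\omega t)$ is quasi-periodic with the same $\omega$ (Bohl–Bohr).
3. If $K^{-1}\sum_{k\le K}e^{i\nu t_k}\to0$ for every real $\nu\neq0$, then $\{\omega t_k\}$ is dense in $H_\omega$ for every $\omega$ (Weyl).

## II. Problem Formulation

Consider the plant

$$
\dot x=f(x,u,\omega t),\qquad e=h(x,\omega t), \tag{1}
$$

with $x\in\mathbb R^{n_x}$, $u\in\mathbb R^m$, $e\in\mathbb R^p$ and $\omega t\in\mathbb T^\ell$. The maps $f,h$ are continuous, and Lipschitz in $x$ on compact sets. The initial state of the exosystem is absorbed into them. This covers every linear exosystem $\dot w=Sw$ whose eigenvalues are imaginary and semisimple.

As in [1], the error is measured along a sequence $\tau=(t_k)_{k\ge1}$ with

$$
0\le t_1\le T_2,\qquad 0<T_1\le t_{k+1}-t_k\le T_2. \tag{2}
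$$

The set $\mathcal T$ of these sequences is compact and metrizable under termwise convergence. For $a\ge0$, the *shift* $\tau^a\in\mathcal T$ lists the numbers $t_k-a$ with $t_k\ge a$.

The plant may be connected to a hybrid stabilizer

$$
\dot\eta=A_c\eta\quad(t\ne t_k),\qquad \eta(t_k)=J_c\eta(t_k^-)+B_ce(t_k),\qquad u=C_c\eta+v. \tag{3}
$$

The stabilizer and holding device of [1] have this form. If there is no stabilizer, then $\eta=0$ and $u=v$. Our task is to generate $v$. Our regulators read only the times $t_k$ and the scalars

$$
y_k=y(t_k),\qquad y(t):=|e(t)|+|\eta(t)|.
$$

### A. Signal classes and assumptions

Let $\Lambda\subset\mathbb R$ be the union of nonempty compact sets $\Lambda_1\subset\Lambda_2\subset\cdots$. It contains the possible basic frequencies, so $\Lambda=\mathbb R$ expresses complete ignorance. We treat two choices of an input class $\mathcal S$ and a scalar error class $\mathcal E$ together.

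- **Class L.** Both consist of the finite sums of sinusoids with frequencies in $\Lambda$. This class is intended for linear plants and exosystems.
- **Class Q.** Both consist of signals $c(\nu t)$ with $\nu\in\Lambda^N$ and $N$ arbitrary. The profile is Lipschitz for $\mathcal S$ and continuous for $\mathcal E$.

**Assumption 1 (solvability).** There are continuous maps $\Pi,c$ on $\mathbb T^\ell$ such that $x^*(t)=\Pi(\omega t)$ and $u^*(t)=c(\omega t)$ solve (1) with $e\equiv0$. Moreover, $u^*\in\mathcal S$. ◇

**Assumption 2 (stability).** Let $\chi=(x-x^*,\eta)$. For the sequence $\tau$ considered, there are $M,\lambda>0$ such that, for every piecewise continuous $v$, all solutions of (1), (3) are complete and satisfy

$$
|\chi(t)|\le Me^{-\lambda(t-s)}|\chi(s)|+M\sup_{[s,t)}|v-u^*|,\qquad 0\le s<t. \tag{4}
$$

◇

**Assumption 3 (entrainment and uniqueness).** Let $\varphi\in H_\omega$ and $\bar v\in\mathcal S$. Let $\bar x$ be a solution of $\dot x=f(x,\bar v(t),\omega t+\varphi)$ that is bounded on $\mathbb R$, and put $\bar e(t)=h(\bar x(t),\omega t+\varphi)$. Then:

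(a) the components of $\bar e$ belong to $\mathcal E$;

(b) if $\bar e\equiv0$, then $\bar v(t)\equiv c(\omega t+\varphi)$. ◇

Assumption 1 says that the regulator equations [20] have a solution. Assumption 3(b) plays the role of the non-resonance condition. None of $f,h,\omega,\ell,\Pi,c,M,\lambda$ is known to the regulator of Section III. Section IV-A verifies the assumptions for concrete plants.

### B. Revealing sampling sequences

**Definition 1.** A sequence $\tau\in\mathcal T$ is *revealing* if the only signal in $\mathcal E$ that vanishes at every $t_k$ is zero.

Since $\mathcal E$ is invariant under time shifts, this property depends only on the intervals $t_{k+1}-t_k$.

In class Q, $\tau$ is revealing if and only if

$$
\{\nu t_k\}\text{ is dense in }H_\nu\quad\text{for every }N\text{ and every }\nu\in\Lambda^N. \tag{5}
$$

Sufficiency follows from continuity of the profiles. If (5) fails, a smooth bump function around a missed point gives a nonzero signal that vanishes on $\tau$. Thus, in both classes, a sequence that is not revealing hides a signal with a smooth profile.

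Let $\mu_T$ be the law of $\tau^a$ when $a$ is uniformly distributed on $[0,T]$.

**Definition 2.** A sequence $\tau$ is *persistently revealing* if every weak limit point of $\mu_T$, as $T\to\infty$, gives measure zero to every compact set of non-revealing sequences.

This is a property of a single deterministic sequence. It allows arbitrarily long stretches of poor sampling, provided they are rare enough.

## III. Solution Outline by Elimination of Candidate Inputs

### A. Proposed Controller

Let $K_N$ be the set of $N$-Lipschitz maps $\mathbb T^N\to\mathbb R^m$ bounded by $N$. In class L, keep only those of the form $\sum_i(a_i\cos\theta_i+b_i\sin\theta_i)$. Define

$$
\mathcal S_N=\{t\mapsto c(\nu t):\ c\in K_N,\ \nu\in(\Lambda_N)^N\}.
$$

These sets increase to $\mathcal S$. Each is invariant under time shifts, and compact under locally uniform convergence.

For each $N$ there is a constant $C_N$ with the following property. For $n,T\ge1$ and any interval of length $T$, the set $\mathcal S_N$ is covered by at most

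$$
Q_N(n,T)=\exp(C_Nn^{2N+2})\,T^N \tag{6}
$$

sets of diameter at most $n^{-2}$ in the supremum norm on that interval.

Indeed, by shift invariance we may take the interval $[0,T]$, on which

$$
|c(\nu t)-c'(\nu't)|\le\|c-c'\|+NT\max_i|\nu_i-\nu_i'|.
$$

Round the values of $c$ with precision of order $n^{-2}$ on a grid of $O(n^{2N})$ points, and round $\nu$ with precision of order $n^{-2}/T$. Counting the outcomes gives (6).

Set

$$
n_j=\lceil\ln\ln(j+2)\rceil,\qquad b_1=1,\qquad b_{j+1}=b_j+jn_j.
$$

*Epoch* $j$ is the interval $[b_j,b_{j+1})$. It is divided into $j$ *slots* of length $n_j$. Note that $b_{j+1}/b_j\to1$ and $\ln b_j=O(\ln j)$.

The regulator applies $v=0$ on $[0,1)$ and keeps a counter $N_j$, with $N_1=1$. In epoch $j$, with $n=n_j$ and $N=N_j$, it acts as follows.

1. **List.** Form a list of at most $Q_N(n,b_{j+1})$ signals of $\mathcal S_N$ such that every signal of $\mathcal S_N$ is within $n^{-2}$ of a member on $[0,b_{j+1}]$.

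2. **Rank.** Give each member $q$ the rank $\min\{n,\lfloor n\,d_j(q)\rfloor\}$, where

$$
d_j(q)=\frac1{b_j}\int_0^{b_j}|q(t)-v(t)|\,dt. \tag{7}
$$

3. **Select.** At the start of a slot $I=[a,a+n)$, let $V$ be the set of remaining members of least rank. Two members of $V$ are *neighbors* if they differ by at most $n^{-2}$ on $I$. Choose $q\in V$ with the most neighbors, and apply $v=q$ on $I$. Ties are broken by a fixed rule.

4. **Test.** The slot *fails* if $y_k>1/n$ for some $t_k$ in its *test part* $[a+\sqrt n,a+n)$. In that case, delete $q$ and its neighbors at the end of the slot. Otherwise the slot *passes*.

5. **Enlarge.** If the list becomes empty, apply $v=0$ for the rest of the epoch and set $N_{j+1}=\min\{N+1,n\}$. Otherwise set $N_{j+1}=N$.

Call this regulator $\mathcal R$. It depends only on $m$ and the signal class. Its counter is nondecreasing, and $|v|\le N_j\le n_j$ on $[0,b_{j+1})$.

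### B. Problem Statement

**Problem 1.** Given $m$, a signal class and a set $\Sigma\subset\mathcal T$, find one controller generating $v$ with the following property. For every $\tau\in\Sigma$, every plant and stabilizer satisfying Assumptions 1–3, and every initial state, the signals $x,\eta,v$ are bounded and $e(t)\to0$ as $t\to\infty$. ◇

The limit is taken over all real times, so intersample ripple must vanish too.

## IV. Main Results

We need two lemmas. The first shows that a good candidate passes its test.

**Lemma 1.** *Let Assumptions 1 and 2 hold, and fix $\tau$ and the initial state. There is $n_0$, independent of $v$, such that the following holds for $n\ge n_0$ and $t\ge\sqrt n$. If $|v|\le n$ on $[0,t)$ and $|v-u^*|\le2n^{-2}$ on $[t-\sqrt n,t)$, then $y(t)\le1/n$.*

*Proof.* Two applications of (4) give

$$
|\chi(t)|\le M^2e^{-\lambda\sqrt n}\big(|\chi(0)|+n+\|u^*\|\big)+2Mn^{-2}=o(1/n).
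$$

The signal $x^*$ is bounded, $h(x^*(t),\omega t)=0$, and $h$ is Lipschitz in $x$ on compact sets. Hence $y\le C|\chi|$ whenever $|\chi|\le1$, for some constant $C$. ∎

The second lemma shows that agreement in the mean over the past forces pointwise agreement in the near future. Its constant does not depend on the frequencies.

**Lemma 2.** *For every $N$ and $\rho>0$ there is $\gamma>0$ with the following property. If $q,q'\in\mathcal S_N$, $T>0$, and $|q(t_0)-q'(t_0)|\ge\rho$ at some $t_0\in[T,(1+\gamma)T]$, then*

$$
\frac1T\int_0^T|q-q'|\,dt\ge\frac{\gamma\rho}{2}.
$$

*Proof.* Write $q(t)-q'(t)=F(\nu t)$, where $\nu\in\mathbb R^{2N}$ and $F$ is $2N$-Lipschitz. Cover $\mathbb T^{2N}$ by $R=R(N,\rho)$ closed sets of diameter at most $\rho/(4N)$, and put $\gamma=1/(2R)$.

For one of these sets, the times $t\in[0,T]$ at which $\nu t$ belongs to it form a compact set $E$ of measure at least $T/R$. For $s\in E-\min E$, the point $\nu s$ is within $\rho/(4N)$ of zero. Therefore $|F(\nu(t_0-s))|\ge\rho/2$.

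The times $t_0-s$ lie in $[0,(1+\gamma)T]$ and form a set of measure at least $2\gamma T$. Its part in $[0,T]$ has measure at least $\gamma T$. ∎

**Theorem 1.** *Let Assumptions 1–3 hold, and let $\tau$ be persistently revealing. Under the regulator $\mathcal R$, from every initial state, $x,\eta,v$ are bounded and*

$$
v(t)-u^*(t)\to0,\qquad x(t)-x^*(t)\to0,\qquad \eta(t)\to0,\qquad e(t)\to0.
$$

*Proof.* *Step 1: the counter stops.* Suppose that $n_j\ge n_0$ and $u^*\in\mathcal S_{N_j}$. Let $q_j^*$ be a list member within $n_j^{-2}$ of $u^*$ on $[0,b_{j+1}]$. If the selected signal equals $q_j^*$ or has it as a neighbor, then it is within $2n_j^{-2}$ of $u^*$ on the slot. By Lemma 1 the slot passes. Hence

$$
n_j\ge n_0\ \text{ and }\ u^*\in\mathcal S_{N_j}\quad\Longrightarrow\quad q_j^*\text{ is not deleted in epoch }j. \tag{8}
$$

Since $u^*\in\mathcal S_N$ for all large $N$, the counter cannot tend to infinity. Let $N$ be its final value. We do not yet know that $u^*\in\mathcal S_N$.

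Eventually $n_j>N$, so the list becomes empty in only finitely many epochs. Also $|v|\le N$, and (4) shows that $x$ and $\eta$ are bounded.

*Step 2: failures are rare.* Consider a late epoch $j$, and write $n=n_j$. By (6), the selected signal and its neighbors make up at least a fraction $1/Q_N(n,n)$ of $V$. Each failure removes at least that fraction of the remaining members of the current rank. There are $n+1$ ranks, so the number of failed slots is at most

$$
(n+1)\big(1+Q_N(n,n)\ln Q_N(n,b_{j+1})\big)=j^{o(1)}.
$$

For an integer $L\ge1$, call a time $a$ *$L$-regular* if $[a-L,a+L]$ lies in the test part of a passed slot. On this interval, $v$ coincides with one signal of $\mathcal S_N$, and every sample satisfies $y_k\le1/(2L)$.

In a late epoch $j$, the times that are not $L$-regular have measure at most

$$
j^{o(1)}n_j+j(\sqrt{n_j}+2L)=o(jn_j).
$$

Since $b_{j+1}/b_j\to1$, the $L$-regular times have density one, for each $L$.

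*Step 3: convergence in the mean.* Fix $\rho>0$. Let $\mathcal B_L$ be the closure in $\mathcal T$ of

$$
\{\tau^a:\ a\text{ is }L\text{-regular and }|v(a)-u^*(a)|\ge\rho\}.
$$

These compact sets decrease with $L$. We claim that $\mathcal B=\bigcap_L\mathcal B_L$ contains no revealing sequence.

Let $\tau'=(t'_k)\in\mathcal B$. Choose $i$-regular times $a_i$ such that $\tau^{a_i}\to\tau'$ and $|v(a_i)-u^*(a_i)|\ge\rho$. Both $x$ and $\dot x$ are bounded, and $\mathcal S_N$ is compact. Along a subsequence, therefore, $\omega a_i\to\varphi\in H_\omega$ and

$$
x(a_i+\cdot)\to\bar x,\qquad v(a_i+\cdot)\to\bar v\in\mathcal S_N
$$

locally uniformly on $\mathbb R$. On $[t_k,t_{k+1})$, the quantity $|\eta|$ is bounded by a fixed multiple of $y_k$. Hence $\eta(a_i+\cdot)\to0$ locally uniformly.

Passing to the limit in the integral form of (1), we find that $\bar x$ is a bounded solution of $\dot x=f(x,\bar v(t),\omega t+\varphi)$. Its error satisfies $\bar e(t'_k)=0$ for every $k$.

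If $\tau'$ were revealing, Assumption 3(a) would give $\bar e\equiv0$. Assumption 3(b) would then give $\bar v(0)=c(\varphi)$, whereas $|\bar v(0)-c(\varphi)|\ge\rho$. This proves the claim.

Now suppose that $\{a:|v(a)-u^*(a)|\ge\rho\}$ has upper density $\beta>0$. Take a sequence of horizons $T\to\infty$ along which this upper density is attained and $\mu_T$ converges weakly to some $\mu$. By Step 2 and the closedness of $\mathcal B_L$, we have $\mu(\mathcal B_L)\ge\beta$ for every $L$. Thus $\mu(\mathcal B)\ge\beta$, contrary to Definition 2.

Since $\rho$ was arbitrary and $v-u^*$ is bounded,

$$
\frac1T\int_0^T|v-u^*|\,dt\to0. \tag{9}
$$

*Step 4: the final class contains $u^*$.* By (9) and Fubini's theorem, for each $i$ the function $a\mapsto\int_{a-i}^{a+i}|v-u^*|\,dt$ has mean value zero. So there is an $i$-regular time $a_i$ at which it is at most $1/i$.

Taking limits as in Step 3 gives $\omega a_i\to\varphi$ and $c(\omega\,\cdot+\varphi)\in\mathcal S_N$. The shifts of this signal by $-a_i$ also belong to $\mathcal S_N$, and they converge to $u^*$. Hence $u^*\in\mathcal S_N$.

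*Step 5: pointwise convergence.* By Step 4 and (8), $q_j^*$ survives in every late epoch. By (9),

$$
d_j(q_j^*)\le d_j(u^*)+n_j^{-2}\to0.
$$

In particular, the rank of $q_j^*$ is eventually less than $n_j$. Every signal $q$ applied in epoch $j$, whether its slot passes or fails, has rank at most that of $q_j^*$. Thus $d_j(q)\le d_j(q_j^*)+1/n_j$, and

$$
\frac1{b_j}\int_0^{b_j}|q-u^*|\,dt\le d_j(q)+d_j(u^*)\le2d_j(u^*)+\frac2{n_j}\to0.
$$

Both $q$ and $u^*$ lie in $\mathcal S_N$, and $b_{j+1}/b_j\to1$. Lemma 2 therefore gives

$$
\sup_{[b_j,b_{j+1})}|v-u^*|\to0.
$$

Finally, (4) with $s=t/2$ yields $\chi(t)\to0$, and hence $e(t)\to0$. ∎

For two broad types of sampler, no controller solves Problem 1 under weaker conditions.

**Theorem 2.** *Fix class L or class Q.*

*(i) If $\tau$ is not revealing, Problem 1 has no solution for $\Sigma=\{\tau\}$.*

*(ii) Let $\Sigma\subset\mathcal T$ be closed, with $\tau^a\in\Sigma$ for all $\tau\in\Sigma$ and $a\ge0$. Problem 1 is solvable if and only if every $\tau\in\Sigma$ is revealing.*

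*(iii) Let the intervals $\Delta_k=t_{k+1}-t_k$ form a stationary ergodic process. Problem 1 is solvable on a set of probability one if and only if $\tau$ is almost surely revealing.*

*In (ii) and (iii), $\mathcal R$ is a solution whenever one exists.*

*Proof.* (i) Let $\psi\in\mathcal E$ be a nonzero signal with a smooth profile that vanishes on $\tau$, and let $z\in\mathbb R^m$ be a unit vector. Consider $\dot x=-x+u$, $x(0)=0$, with no stabilizer and with either of the errors

$$
e=x,\qquad e'=x-\psi(t)z. \tag{10}
$$

Both plants satisfy Assumptions 1–3, by Proposition 1 below. By induction on $k$, any controller receives the same samples from both and applies the same input. Thus $e-e'=\psi z$, which does not tend to zero.

Necessity in (ii) and (iii) follows from (i). For sufficiency, we check Definition 2 and apply Theorem 1.

In (ii), every limit point of $\mu_T$ is supported in $\Sigma$, which contains only revealing sequences.

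In (iii), apply Birkhoff's theorem to a countable dense set of continuous functions $F$ on $\mathcal T$. Almost surely $\mu_T\to\mu$, where

$$
\int F\,d\mu=\frac1{\mathbb E\Delta_1}\,\mathbb E\int_0^{\Delta_1}F(s,\ s+\Delta_2,\ s+\Delta_2+\Delta_3,\dots)\,ds.
$$

By stationarity, the sequence inside the integral is almost surely revealing for every $s$. So $\mu$ vanishes on compact sets of non-revealing sequences. ∎

The obstruction (10) involves a known, stable, linear plant. For the samplers in (ii) and (iii), ignorance of the plant therefore adds nothing to the condition on the sampling.

### A. Admissible Plants and Samplers

**Proposition 1.** *Consider the plant*

$$
\dot x=Ax+Bu+d(\omega t),\qquad e=Cx-r(\omega t),
$$

*with $m=p$ and $\omega\in\Lambda^\ell$. Suppose that its unforced loop with (3) is exponentially stable, uniformly in the initial time, and that every imaginary eigenvalue of $A$ lies in $\pm i\Lambda$. Put*

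$$
P(\nu)=\begin{bmatrix}A-i\nu I&B\\ C&0\end{bmatrix}.
$$

*Then Assumptions 1–3 hold:*

- *in class L, if $d,r$ are linear combinations of the functions $\cos\theta_i,\sin\theta_i$, and $P(\nu)$ is invertible for $\nu\in\Lambda$;*
- *in class Q, if $d,r$ are $C^\infty$, and $P(\nu)$ is invertible for all real $\nu$.*

*Proof.* Solve the regulator equations one Fourier coefficient at a time, using $P(k\cdot\omega)^{-1}$ at the index $k\in\mathbb Z^\ell$. In class L there are finitely many terms, all with frequencies in $\pm\Lambda$. In class Q, $P(\nu)^{-1}$ is rational without real poles, so it grows at most polynomially. The coefficients of $d,r$ decay faster than any power, so $\Pi$ and $c$ are smooth. This gives Assumption 1.

The state $\chi$ obeys the unforced closed-loop equations with the additional flow input $B(v-u^*)$. Variation of constants gives (4).

For Assumption 3(a) in class L, $\bar x$ is an exponential polynomial bounded on $\mathbb R$. It is therefore a sum of sinusoids, and their frequencies lie in $\pm\Lambda$. In class Q, triangularize $A$ and solve successively scalar equations $\dot\xi=\alpha\xi+g$, where the real and imaginary parts of $g$ lie in $\mathcal E$. If $\operatorname{Re}\alpha\ne0$, the bounded solution is the convolution of $g$ with an integrable kernel. If $\alpha=i\nu$, apply the Bohl–Bohr theorem to $e^{-i\nu t}\xi$. In both cases the real and imaginary parts of $\xi$ lie in $\mathcal E$.

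For Assumption 3(b), subtract $(\Pi,c)(\omega t+\varphi)$ from $(\bar x,\bar v)$. The Fourier–Bohr coefficient of the difference at any frequency $\nu$ lies in $\ker P(\nu)$. In class L, only frequencies in $\pm\Lambda$ occur. In both classes all coefficients vanish, so the difference is zero. ∎

The next statement is a standard property of convergent systems [21].

**Proposition 2.** *In class Q, let $\omega\in\Lambda^\ell$ and let Assumption 1 hold. Suppose that $f$ is globally Lipschitz in $u$ and that, for some matrix $W\succ0$,*

$$
(x-x')^{\mathsf T}W\big(f(x,u,\theta)-f(x',u,\theta)\big)\le-|x-x'|^2\quad\text{for all }x,x',u,\theta. \tag{11}
$$

*Then Assumptions 2 and 3(a) hold without a stabilizer.*

*Proof.* The Lyapunov function $(x-x^*)^{\mathsf T}W(x-x^*)$ gives (4). By (11), each input admits at most one solution bounded on $\mathbb R$.

Let $\bar v$ have frequency vector $\nu$. Whenever the phases $(\omega a_i,\nu a_i)$ converge, every limit point of $\bar x(a_i+\cdot)$ is the unique bounded solution for the limiting phases. Hence $\bar x(t)=X(\omega t,\nu t)$ with $X$ continuous on $H_{(\omega,\nu)}$. Extend $X$ to the torus by Tietze's theorem and compose with $h$. ∎

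**Proposition 3.**

*(a) In class L, if $\Lambda\subset(-\pi/T_2,\pi/T_2)$, then $\mathcal R$ solves Problem 1 for $\Sigma=\mathcal T$. If $\pi/T_2\in\Lambda$, no controller does.*

*(b) In either class, let $\Lambda=\mathbb R$, and let the intervals $\Delta_k$ be independent and identically distributed. Problem 1 is solvable on a set of probability one if and only if their law is not concentrated on a lattice $\delta\mathbb Z$, $\delta>0$.*

*Proof.* (a) A nonzero finite sum of sinusoids with frequencies of modulus at most $\Omega$ has at most $\Omega T/\pi+O(1)$ zeros in $[0,T]$ [22, Part III, Problem 206.2]. Each $\tau\in\mathcal T$ has at least $T/T_2-1$ points there. Hence every $\tau$ is revealing, and Theorem 2(ii) applies. On the other hand, $\sin(\pi t/T_2)$ vanishes on $t_k=kT_2$.

(b) In the lattice case, $\sin(\pi(t-t_1)/\delta)$ vanishes on $\tau$ almost surely.

Otherwise $\phi(\nu)=\mathbb Ee^{i\nu\Delta_1}$ differs from $1$ for every $\nu\ne0$. We may take $t_1=0$. The sum

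$$
Z_K(\nu)=\sum_{k\le K}\big(e^{i\nu t_{k+1}}-\phi(\nu)e^{i\nu t_k}\big)=(1-\phi(\nu))\sum_{k\le K}e^{i\nu t_k}+O(1)
$$

is a martingale with increments bounded by $2$. Azuma's inequality gives

$$
\mathbb P\big(|Z_K(\nu)|>K^{2/3}\big)\le4e^{-K^{1/3}/16}.
$$

Moreover, $Z_K$ is $O(K^2)$-Lipschitz in $\nu$. Take a union bound over a grid of mesh $K^{-2}$ in $[-K,K]$, and apply the Borel–Cantelli lemma. Almost surely, $Z_K(\nu)/K\to0$ for all $\nu$ simultaneously. Weyl's criterion gives (5), so $\tau$ is revealing in both classes. Theorem 2(iii) applies. ∎

Small jitter around a fixed grid is not enough in class Q. If $\sup_k|t_k-k\delta|<\delta/2$, the phases $2\pi t_k/\delta$ miss an arc, so (5) fails when $2\pi/\delta\in\Lambda$.

### B. Illustrative Example

The plant in the example of [1] has a Hurwitz state matrix and transfer function $10/((s+2)(s+0.8))$. There, one known frequency, equal to $1$, is regulated exponentially for $[T_1,T_2]=[0.1,0.3]$.

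Proposition 1 applies to this plant with no stabilizer. On every sequence with these bounds, $\mathcal R$ asymptotically regulates any finite number of unknown sinusoids with frequencies below $\pi/0.3\approx10.47$.

Suppose instead that each interval equals $100$ or $100\sqrt2$, according to independent coin tosses. In class Q with $\Lambda=\mathbb R$, the regulator almost surely handles all references and disturbances with smooth quasi-periodic profiles, whatever their frequencies.

That same regulator, on the same samples, also regulates every single-input single-output plant

$$
\dot x=Ax+B\sigma(u)+d(\omega t),\qquad e=g(Cx)-r(\omega t).
$$

Here $A$ is Hurwitz, $(A,B,C)$ has no zeros on the imaginary axis, and $d,r$ are smooth. The map $\sigma$ is a bi-Lipschitz bijection of $\mathbb R$, and $g$ is a smooth diffeomorphism of $\mathbb R$. Assumptions 1 and 3(b) follow from Proposition 1 with input $\sigma(u)$ and reference $g^{-1}\circ r$. Proposition 2 gives the rest. These plants may be non-minimum phase, and $u^*$ may have infinitely many harmonics.

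## V. Known Frequencies with a Finite-Dimensional Hybrid Internal Model

Now let $\omega\ne0$ be known, while the plant and the profiles remain unknown. We work in class Q, with $\Lambda$ the set of entries of $\omega$. The following condition replaces Assumption 3.

**Assumption 4.** For every Lipschitz $c':\mathbb T^\ell\to\mathbb R^m$ and every $\varphi\in H_\omega$, the equation $\dot x=f(x,c'(\omega t+\varphi),\omega t+\varphi)$ has at most one solution bounded on $\mathbb R$. ◇

This holds under (11), and for linear plants whose state matrix has no eigenvalue on the imaginary axis.

Let $\mathcal L_N$ be the set of $N$-Lipschitz maps $\mathbb T^\ell\to\mathbb R^m$ bounded by $N$. There is a continuous curve $\Gamma:[0,\infty)\to C(\mathbb T^\ell,\mathbb R^m)$ such that

$$
\Gamma([N-1,N])=\mathcal L_N,\qquad N=1,2,\dots
$$

To build it, map a Cantor set in $(N-1,N)$ continuously onto the compact metric space $\mathcal L_N$. Set $\Gamma=0$ at the integers, and interpolate linearly across the gaps, using the convexity of $\mathcal L_N$.

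For $n\ge2$, choose $\delta_n\in(0,1/2]$ such that $\delta_{n+1}\le\delta_n/2$ and

$$
\|\Gamma(s)-\Gamma(s')\|\le n^{-2}\quad\text{whenever }s,s'\in[0,n],\ |s-s'|\le\delta_n. \tag{12}
$$

Let $G$ be the positive, decreasing, piecewise linear function on $[0,\infty)$ with $G(n-2)=\delta_n/(4n)$. Put $G(\infty)=0$ and $1/0=\infty$. The regulator has state $(\theta,s)\in\mathbb T^\ell\times[0,\infty)$ and is given by

$$
\begin{cases}
\dot\theta=\omega,\quad \dot s=0,& t\ne t_k,\\
\theta^+=\theta,\quad s^+=s+G(s+1/y_k),& t=t_k,\\
v=\Gamma(s)(\theta).
\end{cases} \tag{13}
$$

It is time-invariant, and its flow, jump and output maps are continuous.

**Theorem 3.** *Let $\tau\in\mathcal T$. Consider all plants and stabilizers that satisfy Assumption 1 with $c$ Lipschitz, and Assumptions 2 and 4. If $\{\omega t_k\}$ is dense in $H_\omega$, then (13) keeps all states bounded and achieves $e(t)\to0$ for each of them, from every initial state. If $\{\omega t_k\}$ is not dense, no controller achieves $e(t)\to0$ for all of them.*

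*Proof.* If density fails, use (10) with $\psi$ a smooth bump function of $\omega t$ that vanishes on $\tau$. Assume from now on that density holds.

Let $s_k$ be the value of $s$ just before the jump at $t_k$. Fix an integer

$$
N>\max\{n_0,\ T_1^{-2},\ s_1+2\}
$$

such that $c(\cdot-\theta(0))\in\mathcal L_N$. Choose $s^*\in[N-1,N]$ with $\Gamma(s^*)=c(\cdot-\theta(0))$. At $s=s^*$ the regulator produces $v=u^*$.

We show that $s$ never exceeds $s^*$. Suppose that $s_K\le s^*<s_{K+1}$, so that $|v|\le N$ on $[0,t_K)$. For $n\ge N$, consider the statement

$$
(\mathrm P_n):\quad\text{for some }k\le K,\quad s_k\le s^*-\delta_n\quad\text{and}\quad s_{i+1}-s_i\le\frac{\delta_n}{4n}\ \text{ for }k\le i\le K.
$$

For $(\mathrm P_N)$, take the first $k$ with $s_k\ge N-2$. All steps are at most $1/2$, so $s_k\le N-3/2\le s^*-\delta_N$. The steps from index $k$ on are at most $G(N-2)=\delta_N/(4N)$.

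Assume $(\mathrm P_n)$, and take the largest such $k$. Any $n+1$ of the indicated steps add up to at most $\delta_n/2$. Consequently,

$$
k+n+1\le K,\qquad s_{k+n+1}\le s^*-\delta_n/2\le s^*-\delta_{n+1}. \tag{14}
$$

On $[t_k,t_K)$ we have $s\in(s^*-\delta_n,s^*]$, so $|v-u^*|\le n^{-2}$ by (12). For $k+n+1\le i\le K$, we also have $t_i-t_k\ge nT_1\ge\sqrt n$. Lemma 1 gives $y_i\le1/n$, and hence

$$
s_{i+1}-s_i\le G(n)\le\frac{\delta_{n+1}}{4(n+1)}.
$$

This proves $(\mathrm P_{n+1})$. Then (14) holds for every $n\ge N$, which is impossible because $K$ is finite.

Thus $s$ increases to a finite limit $s_\infty$, and its steps tend to zero. Since $G$ is positive and decreasing, $y_k\to0$. By (4), $x$ is bounded. Moreover,

$$
\eta(t)\to0,\qquad v(t)-c_\infty(\omega t)\to0,\qquad c_\infty:=\Gamma(s_\infty)(\theta(0)+\cdot).
$$

Let $a_i\to\infty$ with $\omega a_i\to\varphi$. Every limit point of $x(a_i+\cdot)$ is a bounded solution of the equation in Assumption 4 with $c'=c_\infty$. Hence $e(a_i)$ converges to a limit that depends only on $\varphi$.

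The group $H_\omega$ has no isolated points, so density gives sampling instants $t_{k_i}\to\infty$ with $\omega t_{k_i}\to\varphi$. Along these instants the limit is zero. Thus it is zero for every $\varphi$, and compactness of $H_\omega$ gives $e(t)\to0$. ∎

For example, the plant of [1] can track every smooth $2\pi$-periodic reference from one sample every $100$ time units, because $100/(2\pi)$ is irrational.

Theorem 3 needs no persistence. With an unknown frequency, density alone is insufficient.

**Proposition 4.** *Let $T_1<T_2$. In class Q with $\Lambda=\mathbb R$, there is a revealing $\tau\in\mathcal T$ on which no controller makes $\dot x=-x+u$, $x(0)=0$, track every smooth periodic reference.*

*Proof.* Let $Z=[0,4]\subset\mathbb T$, and let $\mathcal C$ be the set of smooth real functions on $\mathbb T$ that vanish on $Z$. Call $\nu$ *free at time $b$* if the phases $\nu t_k$ with $t_k\le b$ avoid the endpoints of $Z$, and those outside $Z$ are distinct.

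In that case every $\nu'$ close enough to $\nu$ is free at $b$, and any $c\in\mathcal C$ can be *moved* to $\nu'$. Namely, adding multiples of fixed bump functions, one for each phase outside $Z$, gives $c'\in\mathcal C$ with

$$
c'(\nu't_k)=c(\nu t_k)\quad(t_k\le b),\qquad \|c'-c\|_{C^i}\le D_i|\nu'-\nu|\,\|c\|_{C^1}\quad(i\ge1).
$$

The neighborhood of $\nu$ and the constants $D_i$ do not depend on $c$.

Fix a revealing sequence $\tau^0$, which exists by the proof of Proposition 3(b). Let $J_1,J_2,\dots$ list the open subintervals of $(2\pi/T_2,2\pi/T_1)$ with rational endpoints, each infinitely often. Starting from $t_1>0$, stage $i$ of the construction of $\tau$ has three parts.

1. Append the first $i$ intervals of $\tau^0$.
2. Continue to a sampling instant $a_i$ so large that some $\nu_i\in J_i$ is free at $a_i$ and satisfies $\nu_ia_i\in(1,2)$ modulo $2\pi$.
3. Append intervals $2\pi/\nu_i$ up to a time $L_i$. Take $L_i$ so large that $\nu_i'=\nu_i+1/L_i\in J_i$, and that the move from $\nu_i$ to $\nu_i'$, preserving the samples up to $a_i$, changes any $c$ by at most $2^{-i}\|c\|_{C^1}$ in $C^i$.

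The sequence $\tau$ is revealing. Indeed, if $F(\nu t)$ vanishes on $\tau$, then for each $i$ some translate of $F$ by an element of $H_\nu$ vanishes at the first $i$ phases of $\tau^0$. A limit of these translates vanishes at all of them, so $F=0$ on $H_\nu$.

For both $\nu_i$ and $\nu_i'$, the sampled phases during $[a_i,L_i]$ lie in $(1,3)\subset Z$. So both frequencies are free at $L_i$. The references $c(\nu_it)$ and $c'(\nu_i't)$ have the same samples up to $L_i$, and a given controller produces the same $x$ for both. Over the last period before $L_i$, their largest difference is $\|c(\cdot+1)-c\|+o(1)$ as $i\to\infty$, uniformly for bounded $\|c\|_{C^1}$.

Fix a controller. Start with $b=0$, any $\nu\in J_1$, and $c_0\in\mathcal C$ such that $\|c_0(\cdot+1)-c_0\|=4$. Given a pair $(c,\nu)$ with $\nu$ free at $b$, choose a large $i$ with $\nu_i$ close to $\nu$. Move $c$ to $\nu_i$, preserving the samples up to $b$. As long as the profiles stay within $1/4$ of $c_0$ in $C^1$, one of the two references above has $|e|>1$ at some time in the last period before $L_i$. Keep that reference, set $b=L_i$, and repeat.

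At each repetition, the change in $(c,\nu)$ can be made arbitrarily small. Choose the changes summable in every $C^k$ norm, and small enough to preserve the earlier strict inequalities. The limit is a smooth periodic reference with all the prescribed samples. Its error has modulus at least $1$ at arbitrarily late times. ∎

**Remark 1.** The two regulators trade prior knowledge against complexity. The regulator $\mathcal R$ needs no frequencies, but it uses growing memory and a unique error-zeroing input. The regulator (13) needs $\omega$, but it has dimension $\ell+1$ and requires no non-resonance condition beyond Assumption 1. It does not contradict the impossibility result of [11], which concerns smooth regulators, because $\Gamma$ is only continuous.

## VI. Conclusion

For stabilized plants satisfying Assumptions 1–3, asymptotic regulation from sporadic samples requires no model of the plant or of the exosystem. For closed shift-invariant families and stationary ergodic samplers, the only obstruction is a nonzero signal of the class that vanishes at every sampling instant. With known frequencies and unique bounded responses, density of the sampled phases is the exact condition for each individual sequence.

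These are solvability results. Both regulators search exhaustively and use noise-free measurements. We claim neither a convergence rate nor Lyapunov stability, and an unstable plant needs a separately designed stabilizer. Two questions remain open: the exact condition for an individual sequence when the frequencies are unknown, and the additional structure needed for efficient, noise-tolerant designs.

## References

[1] H. Basu, F. Ferrante, and S. Y. Yoon, "Output regulation of linear aperiodic sampled-data systems," arXiv:2101.04662.

[2] B. A. Francis and W. M. Wonham, "The internal model principle of control theory," *Automatica*, vol. 12, 1976.

[3] L. Wang, L. Marconi, and C. M. Kellett, "Robust implementable regulator design of general linear systems," arXiv:2102.13413.

[4] H. Basu, F. Ferrante, and M. Fiacchini, "Output regulation of stochastic sampled-data systems with post-processing internal model," *European Journal of Control*, 2023.

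[5] K. Yamamoto, Y. Yamamoto, and M. Nagahara, "Hypertracking and hyperrejection: Control of signals beyond the Nyquist frequency," arXiv:2212.12670.

[6] A. Serrani, A. Isidori, and L. Marconi, "Semi-global nonlinear output regulation with adaptive internal model," *IEEE Trans. Automat. Control*, vol. 46, 2001.

[7] R. Marino and P. Tomei, "Output regulation for linear minimum phase systems with unknown order exosystem," *IEEE Trans. Automat. Control*, vol. 52, 2007.

[8] B. Li and G. Weiss, "Adaptive output regulation of linear systems with unknown harmonic exosystems and additive noise," arXiv:2611.12768.

[9] S. Hara, Y. Yamamoto, T. Omata, and M. Nakano, "Repetitive control system: A new type servo system for periodic exogenous signals," *IEEE Trans. Automat. Control*, vol. 33, 1988.

[10] D. Astolfi, L. Praly, and L. Marconi, "Nonlinear robust periodic output regulation of minimum phase systems," arXiv:2109.06504.

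[11] M. Bin, D. Astolfi, and L. Marconi, "About robustness of control systems embedding an internal model," *IEEE Trans. Automat. Control*, vol. 68, 2023.

[12] H. S. Shapiro and R. A. Silverman, "Alias-free sampling of random noise," *J. Soc. Indust. Appl. Math.*, vol. 8, 1960.

[13] P. Collet, "Sampling almost periodic functions with random probes of finite density," *Proc. Roy. Soc. London A*, vol. 452, 1996.

[14] B. Mårtensson, "The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization," *Systems & Control Letters*, vol. 6, 1985.

[15] D. E. Miller and E. J. Davison, "The self-tuning robust servomechanism problem," *IEEE Trans. Automat. Control*, vol. 34, 1989.

[16] M. G. Safonov and T.-C. Tsao, "The unfalsified control concept and learning," *IEEE Trans. Automat. Control*, vol. 42, 1997.

[17] N. Littlestone, "Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm," *Machine Learning*, vol. 2, 1988.

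[18] B. M. Levitan and V. V. Zhikov, *Almost Periodic Functions and Differential Equations*. Cambridge University Press, 1982.

[19] L. Kuipers and H. Niederreiter, *Uniform Distribution of Sequences*. Wiley, 1974.

[20] A. Isidori and C. I. Byrnes, "Output regulation of nonlinear systems," *IEEE Trans. Automat. Control*, vol. 35, 1990.

[21] A. Pavlov, N. van de Wouw, and H. Nijmeijer, *Uniform Output Regulation of Nonlinear Systems: A Convergent Dynamics Approach*. Birkhäuser, 2006.

[22] G. Pólya and G. Szegő, *Problems and Theorems in Analysis I*. Springer, 1972.
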